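# Minimax Row-wise and Entry-wise Estimation of Low-Rank Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of a rank-$r$ transition matrix on $n$ states from one trajectory, with the error measured in the worst row or the worst entry. The spectral guarantees of Stojanovic, Jedra and Proutiere for this problem deteriorate with the condition number, the mixing time and the heterogeneity of the entries. We determine the minimax rates up to universal constants. For $\delta\le 1/n$, learning every row to $\ell_1$ accuracy $\epsilon$ with probability $1-\delta$ takes
$$\Theta\Big(\frac{nh}{\epsilon^2}+\frac{r+\log(1/\delta)}{\nu_{\min}\epsilon^2}+h\,\tau^\star\log(1/\delta)\Big)$$
steps. Here $h$ is the largest leverage score of a state, $\nu_{\min}$ is the smallest stationary probability, and $\tau^\star$ is the mixing time. Nothing is assumed about the singular values, the right singular vectors or the size of the entries. We also obtain the minimax entry-wise rate and attain it in polynomial time. The estimators rest on a reweighted spectral decomposition and need no knowledge of the chain.

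## 1 Introduction

A learned transition model supports planning from every state only if all of its rows are accurate. Without structure, this takes at least order $n^2$ transitions. Stojanovic, Jedra and Proutiere [1] proved that low rank brings this number down to nearly $n$ for homogeneous chains.

Their main theorem [1, Theorem 5] concerns a single trajectory of length $T$. Let $\nu$ be the stationary distribution of $P$, and let $\kappa$ and $\mu$ be the condition number and incoherence of $M=\mathrm{diag}(\nu)P$. When $n\gtrsim\tau^\star$ and $T\gtrsim n\tau^\star\mu^6\kappa^6r^3$, both up to logarithms, their estimator satisfies
$$\|\widehat P-P\|_{1\to\infty}\lesssim\frac{\sqrt n}{\nu_{\min}}\,\kappa\mathcal B,\qquad \mathcal B\ \ge\ \mu\kappa\sqrt{\frac{r\tau^\star\|M\|_\infty}{T}\log\frac n\delta\,\log\frac T{\nu_{\min}}}.\tag{1}$$
Their bound on $\|\widehat P-P\|_\infty$ is $\frac{\mu^2r}{\sqrt n\,\nu_{\min}}\kappa\mathcal B$ plus further terms. A small singular value, a slow mode or a single frequently visited state can make these bounds worse than those of the empirical transition matrix. We show that these losses are avoidable.

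**Contributions.** 1) We give row-by-row and entry-by-entry guarantees for every ergodic low-rank chain (Theorem 1). The condition number disappears, and the mixing time only affects the length from which the bounds hold. In the parameters of [1], both bounds on $P$ improve by a factor of order at least $\kappa^2\sqrt{\tau^\star\log(T/\nu_{\min})}$ (Corollary 2).

2) We prove matching lower bounds, logarithms included (Theorem 3).

3) We remove the homogeneity assumption from the reward-free reinforcement learning guarantee of [1] (Theorem 4).

**Notation.** $X_i$ is the $i$-th row of a matrix $X$, and $\mathrm{col}(X)$ and $\mathrm{row}(X)$ are its column and row spaces. The Euclidean and spectral norms are both written $\|\cdot\|$. As in [1], $\|X\|_{1\to\infty}=\max_i\|X_i\|_1$ and $\|X\|_\infty=\max_{i,j}|X_{ij}|$. We also use $\|X\|_{\infty\to2}=\max_{\|f\|_\infty\le1}\|Xf\|$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Throughout, $n\ge2$, $\delta\in(0,1/2]$ and $L=\log(n/\delta)$.

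## 2 Models and Objectives

**The forward model.** Let $P\in\mathbb R^{n\times n}$ be an irreducible aperiodic transition matrix of rank $r$, with stationary distribution $\nu$ and mixing time
$$\tau^\star=\min\{t\ge1:\max_i\tfrac12\|(P^t)_i-\nu^\top\|_1\le\tfrac14\}.$$
The learner observes a trajectory $x_1,\dots,x_T$ with an arbitrary initial distribution. The goal is to control the $\ell_1$ error of each row of $P$ and the error of each entry.

**Leverage and sensitivity.** The *leverage* of state $i$ and the *sensitivity* of column $j$ are
$$h_i=\max\Big\{g(i)^2: g\in\mathrm{col}(P),\ \sum_x\nu_xg(x)^2\le1\Big\},\qquad s_j=\max\{|v_j|:v\in\mathrm{row}(P),\ \|v\|_1\le1\}.$$
Let $h^\star=\max_ih_i$ and $s^\star=\max_js_j$. We always have $r\le h^\star\le1/\nu_{\min}$. If a set of states of stationary mass $m$ shares the row $P_i$, then $h_i\le1/m$.

For comparison with [1], let $U\Sigma V^\top$ be the SVD of $M$. Its incoherence $\mu\ge1$ is the smallest number such that all rows of $U$ and $V$ have norm at most $\mu\sqrt{r/n}$.

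## 3 Matrix Estimation via Reweighted Spectral Decomposition

### 3.1 The estimators

**Three batches.** Let $T_0=\lfloor (T-1)/2\rfloor$ and $K=\lceil C_0L\rceil$, where $C_0$ is a large universal constant. Let $V_i$ count the visits to $i$ up to time $T_0$, and put $N_i=K\lfloor V_i/(9K)\rfloor$. Divide the first $3N_i$ transitions out of $i$ after time $T_0$ into three batches of size $N_i$. If some $N_i$ is zero or there are too few transitions, the output is arbitrary.

Let $\widetilde P^{(1)},\widetilde P^{(2)},\widetilde P^{(3)}$ be the empirical transition matrices of the batches, and set
$$D=\mathrm{diag}(N_i),\qquad \widetilde A=D^{1/2}\widetilde P^{(1)},\qquad \lambda=6\sqrt{n+L}.$$

**Balanced weights.** Let $p=\lceil\log_2n\rceil$ and $\varphi(t)=t^p/(1+t^p)$. To positive weights $w\in\mathbb R^n$ we associate
$$W=\mathrm{diag}(w),\qquad B=\widetilde AW^{-1/2},\qquad H=\varphi(B^\top B/\lambda^2),\qquad G=W^{-1/2}HW^{1/2}.$$
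Thus $H$ is a smoothed projection on the right singular vectors of $B$ with singular values above $\lambda$. Given a floor $c\in[1/n,\infty)^n$, we call $w\ge c$ *$k$-balanced* if
$$H_{jj}\le2kw_j\quad\text{and}\quad w_j\le\max\{2c_j,\,2H_{jj}/k\}\qquad\text{for all }j.$$
The procedure $\mathrm{Balance}(c)$ computes $k$-balanced weights for $k=1,2,\dots$ (see Lemma 8) and returns the first with $\operatorname{tr}H\le9k$.

Run it with $c_j=1/n$, and denote the resulting objects by $w,B,H,G$. Let $\widehat U\in\mathbb R^{n\times d}$ contain the left singular vectors of $B$ with singular values above $\lambda$. Put $\widehat A=\widehat U\widehat U^\top\widetilde A$.

**Row-wise estimator.** Let $\mathcal F=\{\mathrm{sign}(v)^\top:v\in\mathrm{row}(\widehat A)\}$, with $\mathrm{sign}(0)=1$. Define
$$\widehat P^{\rm row}_i\in\arg\min_{v\in\mathrm{row}(\widehat A)}\ \max_{f\in\mathcal F}|(v-\widetilde P^{(2)}_i)f|.$$

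**Entry-wise estimator.** Split the second batch of every state into $K$ equal parts. This gives $K$ independent unbiased estimates of $\widehat U^\top D^{1/2}Pe_j$. Combine them into $z_j$ with the sub-Gaussian mean estimator of Hopkins [16], at failure probability $e^{-4L}$. For a large universal constant $C_1$, let $\widehat f_j$ solve the convex program
$$\min_{f,\rho}\ \rho\quad\text{subject to}\quad\|f\|_\infty\le\rho,\qquad\|\widehat U^\top\widetilde Af-z_j\|\le\lambda\rho+C_1\sqrt{\rho(d+L)}.\tag{2}$$
Set $\widehat P^{\rm ent}_{ij}=\widetilde P_i^{(3)}\widehat f_j$.

**Linear row-wise estimator.** Form the pilot $\check P_i=\widetilde P_i^{(2)}G$. Run $\mathrm{Balance}$ again with floor $c_j=w_j+|\check P_{ij}|/\max\{1,\|\check P_i\|_1\}$ to obtain $w',H',G'$, which depend on $i$. Set $\widehat P_i^{\rm lin}=\widetilde P_i^{(3)}G'$.

All three estimators use only the trajectory and $\delta$. The last two need polynomially many SVDs and convex programs of polynomial size. The first solves linear programs with $n^{O(d)}$ constraints, and $d\le18r$ with high probability.

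### 3.2 Transition matrices under the forward model

**Theorem 1.** *There is a universal constant $C$ with the following property. If*
$$T\ge C\big(\nu_{\min}^{-1}+h^\star\tau^\star\big)L,\tag{3}$$
*then with probability at least $1-\delta$, for all $i,j$:*
$$\begin{aligned}
(i)&\quad\|\widehat P^{\rm row}_i-P_i\|_1\lesssim\varepsilon_i:=\sqrt{\frac{nh_i}T+\frac{r+L}{T\nu_i}},\\
(ii)&\quad|\widehat P^{\rm ent}_{ij}-P_{ij}|\lesssim\min\Big\{s_j,\ s_j\sqrt{\frac{nh_i}T+\frac L{T\nu_i}}+\sqrt{\frac{s_jh_i(r+L)}T}\Big\},\\
(iii)&\quad\|\widehat P^{\rm lin}_i-P_i\|_1\lesssim\sqrt{L\Big(\frac{nh_i}T+\frac r{T\nu_i}\Big)}.
\end{aligned}$$
*If moreover $T\nu_{\min}\ge L^3$ and $rL\le n$, then $\widehat P^{\rm lin}$ also satisfies (i).*

Projecting each row on the simplex in $\ell_1$ yields a transition matrix and at most doubles the errors in (i) and (iii).

**Corollary 2** (Incoherent frequency matrix). *Let $\mathcal B_0=\sqrt{(\mu^2r+L)\|M\|_\infty/T}$. Under (3), with probability at least $1-\delta$,*
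$$\|\widehat P^{\rm row}-P\|_{1\to\infty}\lesssim\frac{\sqrt n}{\nu_{\min}}\mathcal B_0,\qquad\|\widehat P^{\rm ent}-P\|_\infty\lesssim\frac{\mu^2r}{\sqrt n\,\nu_{\min}}\mathcal B_0.$$

So $\mathcal B_0$ replaces $\kappa\mathcal B$ in both bounds of [1], and the extra entry-wise terms vanish. Condition (3) holds whenever the bound (1) is below a small constant (Appendix B.4).

Call $P$ homogeneous if $r,\mu,\kappa\asymp1$ and all entries of $M$ are comparable. At the confidence level of [1, Corollary 6], our errors are then $\sqrt{n\log(nT)/T}$ and $\sqrt{\log(nT)/(nT)}$. Each gains a factor $\sqrt{\log(nT)}$.

The gain is much larger for heterogeneous chains. Modify a homogeneous chain so that it resets to state 1 with probability $1/2$ at each step. The column space does not grow and $\nu_{\min}\asymp1/n$, so $h^\star\asymp1$. Theorem 1 therefore gives constant accuracy from $T\asymp nL$. However, $\mu^2r\asymp n$ and $\|M\|_\infty\asymp1$, so (1) requires $T\gtrsim n^4$.

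### 3.3 Minimax lower bounds

Let $\mathcal C$ be the class of irreducible aperiodic chains on $n$ states with rank at most $r$, $h^\star\le h$, $\nu_{\min}\ge\nu_\circ$ and $\tau^\star\le\tau$. Let $\mathcal C_s$ be the subclass with $s^\star\le s$.

**Theorem 3.** *There are universal constants $C,c>0$ such that the following holds. Let $r,\tau$ be integers, and assume*
$$3\le r\le n/C,\qquad Cr\le h\le1/\nu_\circ,\qquad\nu_\circ\le1/(Cn),\qquad\tau\ge C,\qquad\delta\le1/n.$$

*(i) Let $\epsilon\le c$. If an estimator satisfies $\|\widehat P-P\|_{1\to\infty}\le\epsilon$ with probability at least $1-\delta$ for all $P\in\mathcal C$ and all initial states, then*
$$T\ge c\Big(\frac{nh}{\epsilon^2}+\frac{r+L}{\nu_\circ\epsilon^2}+h\tau L\Big).$$

*(ii) Let $Cr/n\le s\le\min\{1,1/(n\nu_\circ h)\}$. For every estimator, there are $P\in\mathcal C_s$ and an initial state such that, with probability greater than $\delta$,*
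$$\|\widehat P-P\|_\infty\ge c\min\Big\{s,\ s\sqrt{\frac{nh}T+\frac L{T\nu_\circ}}+\sqrt{\frac{shL}T}\Big\}.$$

Part (i) matches Theorem 1(i) combined with (3). Part (ii) matches Theorem 1(ii) once (3) holds, because $shr\le s^2nh$. Beyond $s=1/(n\nu_\circ h)$, the term $s\sqrt{nh/T}$ exceeds $\sqrt{s/(T\nu_\circ)}$, the scale of the error of a raw empirical frequency.

### 3.4 Elements of the proofs

*Step 1: Independent rows.* Successive transitions out of a given state are independent, so no subsampling is needed. Mixing is only used to control the visit counts. The inequality $P_{xj}\le h^\star\nu_j$ bounds all hitting times by $\nu_{\min}^{-1}+2h^\star\tau^\star$, which explains (3).

*Step 2: Approximation in the $\infty\to2$ norm.* For any transition matrix, the noise $\widetilde A-D^{1/2}P$ has $\infty\to2$ norm at most $\lambda$ with high probability. Grothendieck's inequality then shows that balanced weights leave only $O(r)$ singular values above $\lambda$. This gives an approximation of rank $O(r)$ with error $O(\lambda)$, without a spectral gap.

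*Step 3: Refitting.* Each $P_i$ is a combination of the rows of $D^{1/2}P$ with coefficients of norm $O(\sqrt{h_i/T})$. It therefore lies near $\mathrm{row}(\widehat A)$, and fresh data locate it in that space. Dually, each column $Pe_j$ equals $Pf_j$ for some $f_j$ bounded by $s_j$. Program (2) finds a substitute for $f_j$.

## 4 Reward-Free Learning in Low-Rank MDPs

Consider an MDP with action set $\mathcal A$, discount factor $\gamma$ and transition matrices $P^a\in\mathcal C$. As in [1], the learner runs each action for $T/|\mathcal A|$ steps. It is then given a reward function $R$ with values in $[0,1]$ and returns an optimal policy $\hat\pi(R)$ of the estimated MDP. We estimate each $P^a$ by $\widehat P^{\rm row}$, with rows projected on the simplex.

**Theorem 4.** *Let $\epsilon\le1$ and $L'=\log(n|\mathcal A|/\delta)$. Suppose that, for a large universal constant $C$,*
$$T\ge C|\mathcal A|\Big(\frac{nh+(r+L')/\nu_\circ}{(1-\gamma)^4\epsilon^2}+h\tau L'\Big).$$
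*Then with probability at least $1-\delta$, $\hat\pi(R)$ is $\epsilon$-optimal from every state, simultaneously for all $R$.*

Indeed, the suboptimality is at most $\frac{2\gamma}{(1-\gamma)^2}\max_a\|\widehat P^a-P^a\|_{1\to\infty}$ [1, Appendix A.3]. The claim follows from Theorem 1(i) and a union bound over the actions.

## 5 Related Work

**Low-rank transition matrices.** Zhang and Wang [2] analyzed spectral estimation from a trajectory, and [1] gave the row-wise and entry-wise bounds recalled above. Dubail, Stojanovic and Proutiere [3] treat approximately low-rank successor measures from independent transitions. Their bounds involve a singular value gap and ratios of state weights. Jain and Orlitsky [8] learn arbitrary low-rank distributions from $O(nr\epsilon^{-2}\log^2(r/\epsilon))$ independent samples, in a global $\ell_1$ loss that does not control the worst row.

**Fine-grained matrix estimation.** The methods of [1] were developed further for bandits and $Q$-functions in [4, 5]. Tran and Vu [6] removed the condition number from entry-wise matrix completion, and Mehrotra et al. [7] give row-wise $\ell_2$ perturbation bounds. These works concern noisy observations of matrix entries and do not cover the forward model.

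**Unstructured chains.** Wolfer and Kontorovich [10] showed that the row-wise sample complexity without structure is $n/(\nu_{\min}\epsilon^2)+\tau^\star/\nu_{\min}$ up to logarithms. Chan, Ding and Li [11] express it through cover times. The additive role of mixing is thus known in that setting. Our results identify how low rank changes each of the two terms.

**Techniques.** Step 1 uses Billingsley's array representation [15], as does [10]. The $\infty\to2$ norm and Grothendieck-type inequalities were applied to sparse random matrices in [9, 8]. Balanced weights are a spectrally truncated variant of $\ell_1$ Lewis weights [12], and $s_j$ is the usual $\ell_1$ sensitivity. The row-wise refit is the minimum distance method of Yatracos [13]. Program (2) is related to principal component regression [22]. One lower bound uses information percolation [17].

## 6 Conclusion and Perspectives

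The worst-row difficulty of learning a low-rank chain is determined by $n,r,h^\star,\nu_{\min}$ and $\tau^\star$. The entry-wise difficulty involves one more parameter, $s^\star$. We have not revisited the bounds of [1] on $M$ and its singular subspaces, which our estimators of $P$ do not need.

Two questions remain open. Our polynomial-time row-wise bound may lose a factor $\sqrt L$ when $T\nu_{\min}<L^3$ or $rL>n$. We also do not determine the exact entry-wise rate for $s$ outside the range of Theorem 3(ii).

## A Preliminaries

### A.1 Leverage and sensitivity

**Lemma 5.** *For all $i,j,x$:*

*(a) $h_i\le1/\nu_i$ and $\sum_i\nu_ih_i=r$.*

*(b) $P_{xj}\le\min\{s_j,h^\star\nu_j\}$.*

*(c) There is $f_j\in\mathbb R^n$ with $Pf_j=Pe_j$ and $\|f_j\|_\infty\le s_j$.*

*(d) $s_j\le\mu^2r/n$ and $h_i\le\mu^2r\|M\|_\infty/\nu_i^2$.*

*Proof.* (a) The inequality follows from the definition. If $(g_\ell)$ is a $\nu$-orthonormal basis of $\mathrm{col}(P)$, then $h_i=\sum_\ell g_\ell(i)^2$, which gives the identity.

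(b) The first bound holds because $\|P_x\|_1=1$. The vector $g=Pe_j$ is nonnegative with $\nu$-mean $\nu_j$. Hence $\|g\|_\infty^2\le h^\star\sum_x\nu_xg(x)^2\le h^\star\|g\|_\infty\nu_j$.

(c) Extend the functional $v\mapsto v_j$ from $\mathrm{row}(P)$ to $(\mathbb R^n,\|\cdot\|_1)$ by the Hahn–Banach theorem.

(d) Every $v\in\mathrm{row}(P)$ satisfies $v=vVV^\top$, and $\|VV^\top\|_\infty\le\mu^2r/n$. If $g\in\mathrm{col}(P)$, then $\mathrm{diag}(\nu)g\in\mathrm{col}(U)$, so $\nu_i^2g(i)^2\le\frac{\mu^2r}n\sum_x\nu_x^2g(x)^2$. Conclude with $\nu_x\le n\|M\|_\infty$. ∎

### A.2 Known inequalities

Each of (F2)–(F5) holds with probability at least $1-e^{-4L}$.

**(F1)** (Little Grothendieck inequality, see [19].) For all real matrices $E,X$ of compatible sizes, $\|EX\|_F^2\le\frac\pi2\|E\|_{\infty\to2}^2\max_j\|X_j\|^2$.

**(F2)** ([14, Chapters 2–4].) The signs of a $d$-dimensional space of functions form a class of VC dimension at most $d$. The empirical means of $N$ i.i.d. samples are uniformly within $O(\sqrt{(d+L)/N})$ of their expectations over this class.

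**(F3)** (Bounded differences.) Independent centered vectors with $\|Z_t\|\le b_t$ satisfy $\|\sum_tZ_t\|\lesssim(L\sum_tb_t^2)^{1/2}$.

**(F4)** ([18].) For independent centered vectors with $\|Z_t\|\le b$, and $v=\sup_{\|u\|=1}\sum_t\mathbb E\langle u,Z_t\rangle^2$,
$$\Big\|\sum_tZ_t\Big\|\lesssim\Big(\sum_t\mathbb E\|Z_t\|^2\Big)^{1/2}+\sqrt{vL}+bL.$$

**(F5)** ([16, Theorem 1.2].) From $K\ge C_0L$ i.i.d. vectors with covariance $\Gamma$, a polynomial-time algorithm estimates the mean with error $O(\sqrt{(\operatorname{tr}\Gamma+\|\Gamma\|L)/K})$.

## B Proofs of the main results

We use fewer than $7n^2$ statements, each failing with probability at most $e^{-4L}$. They therefore hold together with probability at least $1-\delta$.

By Lemma 6 (Appendix C), we may treat the $N_i$ as fixed numbers with $N_i\ge T\nu_i/100$, and all transitions in the batches as independent. Put $A=D^{1/2}P$ and $E=\widetilde A-A$. Lemmas 7 and 8 (Appendix D) give
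$$\|E\|_{\infty\to2}\le\lambda,\qquad d\le18r,\qquad\|A-\widehat A\|_{\infty\to2}\le6\lambda.\tag{4}$$

For every $f$, we have $(P_if)^2\le h_i\sum_x\nu_x(P_xf)^2\le100h_i\|Af\|^2/T$. The functional $Af\mapsto P_if$ is thus well defined and bounded. Representing it by a vector $a_i$, which does not depend on the batches, we get
$$P_i=a_i^\top A,\qquad\|a_i\|^2\le\frac{100h_i}T,\qquad\lambda^2\|a_i\|^2\lesssim\frac{nh_i}T+\frac L{T\nu_i}.\tag{5}$$
The last inequality uses Lemma 5(a).

### B.1 Row-wise error: proof of Theorem 1(i)

Let $v^*=a_i^\top\widehat A\in\mathrm{row}(\widehat A)$. By (4), $\|v^*-P_i\|_1\le6\lambda\|a_i\|$. The seminorm $\|v\|_{\mathcal F}=\max_{f\in\mathcal F}|vf|$ is at most $\|v\|_1$, with equality on $\mathrm{row}(\widehat A)$. The definition of the estimator gives
$$\|\widehat P_i^{\rm row}-v^*\|_1=\|\widehat P_i^{\rm row}-v^*\|_{\mathcal F}\le2\|v^*-\widetilde P_i^{(2)}\|_{\mathcal F}.$$
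Consequently,
$$\|\widehat P_i^{\rm row}-P_i\|_1\le18\lambda\|a_i\|+2\|\widetilde P_i^{(2)}-P_i\|_{\mathcal F}.$$
The class $\mathcal F$ depends only on the first batch. By (F2), the last term is $O(\sqrt{(r+L)/N_i})$. Now use (5). ∎

### B.2 Entry-wise error: proof of Theorem 1(ii)

**Step 1: Feasibility.** Condition on the first batch. Each of the $K$ parts of the second batch estimates $Ae_j$ with independent coordinates of variance at most $KP_{xj}\le Ks_j$. After multiplication by $\widehat U^\top$, the covariance is at most $Ks_jI_d$. By (F5), for $C_1$ large enough,
$$\|z_j-\widehat U^\top Ae_j\|\le C_1\sqrt{s_j(d+L)}.$$
Take $f_j$ from Lemma 5(c). Since $Af_j=Ae_j$ and $\|Ef_j\|\le\lambda s_j$, the pair $(f_j,s_j)$ is feasible in (2). The optimal $\rho$ is therefore at most $s_j$. In particular $\|\widehat f_j\|_\infty\le s_j$, and the error is at most $2s_j$.

**Step 2: Bias.** Let $g=\widehat f_j-f_j$, so that $\|g\|_\infty\le2s_j$. Both vectors satisfy the constraints of (2) with $\rho=s_j$. Hence
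$$\|\widehat Ag\|=\|\widehat U^\top\widetilde Ag\|\le2\lambda s_j+2C_1\sqrt{s_j(d+L)}.$$
By (4), $\|(A-\widehat A)g\|\le12\lambda s_j$. It follows that
$$|P_i\widehat f_j-P_{ij}|=|a_i^\top Ag|\lesssim\|a_i\|\big(\lambda s_j+\sqrt{s_j(r+L)}\big).$$

**Step 3: Fluctuation.** The third batch is independent of $\widehat f_j$. Hoeffding's inequality gives $|(\widetilde P_i^{(3)}-P_i)\widehat f_j|\lesssim s_j\sqrt{L/N_i}$. Add this to the bias and use (5). ∎

### B.3 The linear estimator: proof of Theorem 1(iii) and the last claim

Fix $i$, and write $N=N_i$, $a=a_i$, $\varepsilon=\varepsilon_i$ and $\xi=a^\top E$. For a row vector $v$, let $\|v\|_w=\|vW^{-1/2}\|$.

The two floors have total mass $1$ and at most $21$. By Lemma 8, both $(w,G)$ and $(w',G')$ satisfy
$$\|v\|_1\le\sqrt{60}\,\|v\|_w,\qquad\|v\|_w\le\sqrt n\|v\|,\qquad\|vG\|_w\le\sqrt{2r}\|v\|_1,\qquad\|a^\top\widetilde A(I-G)\|_w\le\lambda\|a\|.\tag{6}$$
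The third inequality holds because $\|e_j^\top G\|_w^2=(H^2)_{jj}/w_j\le2r$. Since $0\preceq H\preceq I$, both $G$ and $I-G$ are contractions for $\|\cdot\|_w$. Finally, $P_i=a^\top\widetilde A-\xi$ gives, for $b\in\{2,3\}$ and either choice of $G$,
$$\widetilde P_i^{(b)}G-P_i=(\widetilde P_i^{(b)}-P_i)G-a^\top\widetilde A(I-G)+\xi(I-G).\tag{7}$$

**Step 1: A first bound.** Suppose $G$ is independent of batch $b$. By (6) and (F3), the first term of (7) has $w$-norm $O(\sqrt{rL/N})$.

The vector $\xi$ is a sum of independent centered vectors. State $x$ contributes $N_x$ of them, each of norm at most $2|a_x|/\sqrt{N_x}$. So (F3) gives $\|\xi\|\lesssim\|a\|\sqrt L$. As $\lambda\lesssim\sqrt{nL}$,
$$\|\widetilde P_i^{(b)}G-P_i\|_w\lesssim\sqrt{L(r/N+n\|a\|^2)}.$$
For $b=3$ and $G'$, this proves (iii). For $b=2$ and $G$, it gives $\|\check P_i-P_i\|_w\lesssim\sqrt L\,\varepsilon$.

Assume from now on that $T\nu_{\min}\ge L^3$ and $rL\le n$. Then $\min_xN_x\gtrsim L^3$. We bound the terms of (7) for $b=3$ and $G'$. The middle one has $\ell_1$ norm $O(\varepsilon)$ by (5) and (6).

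**Step 2: The first term.** Condition on the first two batches. The $w'$-norm of this term is the Euclidean norm of a centered average of $N$ independent rows of $W'^{-1/2}H'$, with indices drawn from $P_i$. These rows have norm at most $\sqrt{2r}$.

For a unit vector $u$, put $f=W'^{-1/2}H'u$. Then $\sum_jw_j'f_j^2\le1$ and $\|f\|_\infty^2\le2r$. The choice of floor, the Cauchy–Schwarz inequality and $w'\ge w$ give
$$\sum_jP_{ij}f_j^2\le\max\{1,\|\check P_i\|_1\}+\|P_i-\check P_i\|_w\Big(\sum_jw'_jf_j^4\Big)^{1/2}\lesssim1+\sqrt{rL}\,\varepsilon.$$
By (F4), the $w'$-norm is at most a constant times
$$\sqrt{\frac rN}+\sqrt{\frac LN+\frac{\sqrt r\,L^{3/2}}N\,\varepsilon}+\frac{\sqrt r\,L}N.$$
This is $O(\varepsilon)$, because $\sqrt r\,L^{3/2}/N\lesssim\sqrt{r/N}\lesssim\varepsilon$.

**Step 3: The last term.** Let $m_j=\sum_xa_x^2P_{xj}$ and $J=\{j:m_j>\|a\|^2/L\}$. Since $\sum_jm_j=\|a\|^2$, we have $|J|\le L$. Hoeffding's inequality and a union bound over the $2^{|J|}$ sign vectors give $\|\xi_J\|_1\lesssim\|a\|\sqrt L$.

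Apply (F4) to $\xi_{J^c}$. The total variance is at most $\|a\|^2$, and we may take $v\le\|a\|^2/L$ and $b=2\|a\|/\sqrt{\min_xN_x}$. Thus $\|\xi_{J^c}\|\lesssim\|a\|$. Also $\|\xi\|_1\le\lambda\|a\|$ by (4). Using (6),
$$\|\xi(I-G')\|_1\lesssim\|\xi\|_1+\sqrt r\,\|\xi_J\|_1+\sqrt n\,\|\xi_{J^c}\|\lesssim(\lambda+\sqrt{rL})\|a\|\lesssim\varepsilon.\qquad∎$$

### B.4 Proof of Corollary 2

Put $m=\|M\|_\infty/\nu_{\min}^2$. Lemma 5(d) gives $h_i\le\mu^2rm$ and $s_j\le\mu^2r/n$. Since $\nu_{\min}\le n\|M\|_\infty$, we also have $1/\nu_{\min}\le nm$. Substituting into Theorem 1 gives both bounds.

The same inequalities show that $(\nu_{\min}^{-1}+h^\star\tau^\star)L/T\le2n\mu^2rm\tau^\star L/T$. This is at most twice the square of the bound (1), which justifies the remark after the corollary. ∎

## C From a trajectory to independent samples

**Lemma 6.** *Assume (3). The trajectory can be coupled with independent variables $y_{i,t}\sim P_i$, themselves independent of $(N_i)$, so that the following holds outside $2n$ events of probability at most $e^{-4L}$ each. For every $i$, $N_i\ge T\nu_i/100$ and the batches of state $i$ consist of $y_{i,1},\dots,y_{i,3N_i}$.*

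*Proof.* **Step 1: Hitting times.** Fix $j$. Let $R\ge1$ be the number of steps until the next visit to $j$, and let $t_j=\max_x\mathbb E_xR$. We have $\mathbb E_jR=1/\nu_j$. For $x\ne j$, the fundamental matrix identity [20, Section 2.2], which does not need reversibility, reads
$$\nu_j\mathbb E_xR=\sum_{t\ge0}\big((P^t)_{jj}-(P^t)_{xj}\big)=1+\sum_{t\ge0}\big((P^t)_j-(P^t)_x\big)Pe_j.$$
The entries of $Pe_j$ lie in $[0,h^\star\nu_j]$ by Lemma 5(b). Any two rows of $P^t$ are within total variation $2^{-\lfloor t/\tau^\star\rfloor}$. Hence
$$t_j\le1/\nu_j+2h^\star\tau^\star.$$

**Step 2: Visit counts.** For an integer $q\ge1$,
$$R^q\le q!\sum_{0\le u_1\le\dots\le u_q}\mathbf 1\{R>u_q\}.$$
Sum over $u_q,u_{q-1},\dots$ in turn and use the Markov property. This gives $\mathbb E_xR^q\le q!\,t_j^{q-1}\mathbb E_xR$.

The time $S_m$ of the $m$-th visit to $j$ is a first passage time plus $m-1$ independent return times. For $m\le2T_0\nu_j$, Bernstein's inequality gives, with probability at least $1-e^{-4L}/2$,
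$$|S_m-m/\nu_j|\lesssim\sqrt{T_0t_jL}+t_jL.$$
Under (3), this deviation and $1/\nu_j$ are both at most $T_0/8$. Take $m=\lceil T_0\nu_j/2\rceil$ and $m=\lfloor3T_0\nu_j/2\rfloor$. From any initial distribution, the number of visits to $j$ in $T_0$ steps then lies in $[T_0\nu_j/2,\,3T_0\nu_j/2]$ with probability at least $1-e^{-4L}$.

**Step 3: Coupling.** Generate $x_1,\dots,x_{T_0+1}$ independently of the array $(y_{i,t})$. From time $T_0+1$ on, let the chain move to $y_{i,t}$ after its $t$-th visit to $i$. The trajectory has the correct law.

Apply Step 2 to the time intervals $[1,T_0]$ and $[T_0+1,2T_0]$. We get $V_i\ge T_0\nu_i/2\ge9K$, so $N_i\ge V_i/18\ge T\nu_i/100$. Also $3N_i\le V_i/3\le T_0\nu_i/2$, so the second interval supplies enough transitions. ∎

## D Low-rank approximation via balanced weights

### D.1 Concentration of the noise

**Lemma 7.** *For fixed $N_i\ge1$ and independent transitions, $\|E\|_{\infty\to2}\le\lambda$ with probability at least $1-e^{-4L}$.*

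*Proof.* For a unit vector $u$ and $f\in\{\pm1\}^n$, Hoeffding's inequality gives $\mathbb P(u^\top Ef>t)\le e^{-t^2/2}$. Take a union bound over $f$ and over a $1/2$-net of the sphere with at most $5^n$ points. This yields $\|E\|_{\infty\to2}\le2\sqrt{2(n\log10+4L)}\le\lambda$. ∎

### D.2 Analysis of the balancing procedure

**Lemma 8.** *Let $c$ be a floor with $\|c\|_1\le21$.*

*(a) For every $k\le n$, $k$-balanced weights exist and can be found with $\mathrm{poly}(n,T)$ SVDs.*

*(b) If $\|E\|_{\infty\to2}\le\lambda$, the output of $\mathrm{Balance}(c)$ satisfies*
$$k\le r,\qquad H_{jj}\le2rw_j,\qquad\|w\|_1\le2\|c\|_1+18,\qquad\|B(I-H)\|\le\lambda.$$

*(c) If moreover $c_j=1/n$, then $d\le18r$ and $\|A-\widehat A\|_{\infty\to2}\le6\lambda$.*

*Proof.* **Proof of (a).** Write $w_j=e^{u_j}$ and $S=B^\top B/\lambda^2$, and consider
$$F(u)=\frac1p\operatorname{tr}\log(I+S^p)+k\sum_jw_j\ \ge\ 0.$$
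Since $\partial_jS=-\frac12(e_je_j^\top S+Se_je_j^\top)$, we have $\partial_jF=kw_j-H_{jj}$.

For $w\ge c$, we have $\|S\|\le n\|\widetilde A\|_F^2/\lambda^2\le T$. The function $\varphi$ is $p$-Lipschitz on $[0,\infty)$, and hence $p$-Lipschitz in Frobenius norm on positive semidefinite matrices. So $|\partial_jH_{jj}|\le pT$.

Start from $w=c$ and let $\eta=1/(16npT)$. While $w$ is not balanced, choose a violating index $j$:

- If $H_{jj}>2kw_j$, increase $u_j$ by $\eta$.
- If $w_j>\max\{2c_j,2H_{jj}/k\}$, decrease $u_j$ by $\eta$.

Both moves preserve $w\ge c$ and go against a derivative of size at least $kw_j/2$. Along the move, this derivative changes by at most $pT\eta+2\eta kw_j\le kw_j/4$. So $F$ decreases by at least $\eta/(4n)$. Initially $F\le n\log(1+T)+21k$, so the number of moves is polynomial.

**Proof of (b).** It suffices to show that any $r$-balanced weights pass the test $\operatorname{tr}H\le9r$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $B$, and put $\varphi_\ell=\varphi(\sigma_\ell^2/\lambda^2)$.

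The matrix $BH^{1/2}$ has the nonincreasing singular values $\sigma_\ell\sqrt{\varphi_\ell}$. It differs from $EW^{-1/2}H^{1/2}$ by a matrix of rank at most $r$. The rows of $W^{-1/2}H^{1/2}$ have squared norms $H_{jj}/w_j\le2r$. The Eckart–Young theorem and (F1) give
$$\sum_{\ell>r}\sigma_\ell^2\varphi_\ell\le\|EW^{-1/2}H^{1/2}\|_F^2\le\pi r\lambda^2.$$
Indices $\ell>r$ with $\sigma_\ell^2\ge\lambda^2/2$ thus contribute at most $2\pi r$ to $\operatorname{tr}H=\sum_\ell\varphi_\ell$. Those with $\sigma_\ell^2<\lambda^2/2$ contribute at most $n2^{-p}\le1$. Hence $\operatorname{tr}H\le r+2\pi r+1\le9r$, and the procedure stops at some $k\le r$.

For the output, balance gives $H_{jj}\le2rw_j$ and $\|w\|_1\le2\|c\|_1+2\operatorname{tr}H/k\le2\|c\|_1+18$. The singular values of $B(I-H)$ are $\sigma_\ell/(1+(\sigma_\ell/\lambda)^{2p})\le\lambda$.

**Proof of (c).** Each singular value above $\lambda$ contributes at least $1/2$ to $\operatorname{tr}H$, so $d\le18r$. For $\|f\|_\infty\le1$,
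$$\|(\widetilde A-\widehat A)f\|=\|(I-\widehat U\widehat U^\top)BW^{1/2}f\|\le\lambda\sqrt{\|w\|_1}\le\sqrt{20}\,\lambda.$$
Adding $\|Ef\|\le\lambda$ completes the proof. ∎

## E Lower bounds: proof of Theorem 3

It suffices to obtain each term of the two bounds separately. The assumptions make $n$ large and give $L\le2\log(1/\delta)$. We repeatedly use the two-point bound [21, Chapter 2]: if two laws have KL divergence at most $L/4$, every test errs under one of them with probability at least $e^{-L/4}/4>\delta$.

### E.1 A family of chains

Let $S'$ consist of $m=\lfloor n/4\rfloor$ pairs of states. Let $S$ contain the other states, and fix $x_0\in S$. Take positive distributions $\alpha$ on $S$ and $q$ on $S'$, and a stochastic $S\times S'$ matrix $Q$ with rows $Q_x\ge q/2$. Define
$$P_x=Q_x\quad(x\in S),\qquad P_y=(\alpha+q)/2\quad(y\in S').$$
This chain is irreducible and aperiodic, with rank at most $1+\operatorname{rank}Q$. Every row dominates $q/2$, so $\tau^\star\le2$ and $\nu_y\ge q_y/2$ on $S'$. The balance equations give $\nu(S')=2/3$ and $\nu_x=\alpha_x/3$ on $S$. Below, we always have $q_y\ge1/n$ and $\alpha_x\ge3\nu_\circ$, so $\nu_{\min}\ge\nu_\circ$.

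The states of $S'$ share a row, so their leverage is at most $3/2$. Suppose that every row of $Q$ is a convex combination of rows that are each shared by a set of $\alpha$-mass at least $3/h$. Then $h^\star\le h$, because $h_x$ is a convex function of the row $P_x$. This applies to every construction from this family except the last one.

Start the chain in $S'$. Its trajectory can be simulated, without knowing $Q$, from $T$ independent pairs with law $\alpha_xQ_{xy}$. For two matrices $Q,Q'$, this gives
$$\mathrm{KL}\le2T\sum_{x,y}\alpha_x(Q_{xy}-Q'_{xy})^2/q_y.\tag{8}$$
Products of vectors on $S'$ are taken coordinate-wise.

### E.2 Row-wise error

Suppose that $S'$ is divided into $2d$ blocks of equal $q$-mass, grouped in $d$ couples. Let $\zeta$ be a sign vector that is constant on blocks and has opposite signs within each couple. Take $Q_{x_0}=q(1+9\epsilon\zeta)$, with the other rows fixed.

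Changing the sign of one couple moves $Q_{x_0}$ by $18\epsilon/d$ in $\ell_1$. By (8), the corresponding divergence is $O(T\alpha_{x_0}\epsilon^2/d)$. If it is at most $1/2$, Assouad's lemma [21] shows that any decoder misses at least $d/4$ signs on average. The decoder then misses at least $d/8$ with probability at least $1/7$. However, rounding an $\epsilon$-accurate estimate to the nearest candidate misses at most $d/9$.

Comparing $\zeta$ with $-\zeta$ by the two-point bound gives a second condition. Together,
$$T\gtrsim\frac{d+L}{\alpha_{x_0}\epsilon^2}.\tag{9}$$

**The term $nh/\epsilon^2$.** Take $q$ uniform, singleton blocks and $d=m$. Let $\alpha_{x_0}=3/h$, with $\alpha$ uniform elsewhere, and $Q_x=q$ for $x\ne x_0$. The chain belongs to $\mathcal C$, and (9) gives the term.

**The term $(r+L)/(\nu_\circ\epsilon^2)$.** Let $d=\lfloor(r-1)/2\rfloor$. Divide $S'$ into $2d$ blocks and $S\setminus\{x_0\}$ into $2d$ groups, both as evenly as possible. Let $b_\ell$ be uniform on block $\ell$, and let $q$ be the average of the $b_\ell$. Give group $\ell$ the row $(q+b_\ell)/2$. Let $\alpha_{x_0}=3\nu_\circ$, with $\alpha$ uniform elsewhere.

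Each group has mass at least $1/(4r)\ge3/h$. The row $Q_{x_0}$ is the convex combination of the group rows with weights $(1+18\epsilon\zeta_\ell)/(2d)$. So the chain belongs to $\mathcal C$, and (9) gives the term.

**The term $h\tau L$.** Here we use a different chain. Let $\pi_0=4/h$, $\eta=2/\tau$ and $\beta=1-\eta(1-\pi_0)\ge1/2$. Let $q$ be uniform on $\{3,\dots,n\}$. For $\theta\in\{1/4,3/4\}$, define
$$P_x=\big(\beta\theta,\ \beta(1-\theta),\ (1-\beta)q\big)\quad(x\le2),\qquad P_x=\big(\tfrac{\eta\pi_0}2,\ \tfrac{\eta\pi_0}2,\ (1-\eta\pi_0)q\big)\quad(x\ge3).$$
The rank is 2 and $\nu(\{1,2\})=\pi_0$, so $h^\star\le h$. We have $\nu_1,\nu_2\ge\pi_0/4\ge\nu_\circ$, and the other states have mass at least $1/(2n)$. The two distinct rows overlap in mass $\eta$, and $(1-\eta)^\tau\le e^{-2}$, so $\tau^\star\le\tau$.

The two values of $\theta$ give first rows at $\ell_1$ distance $\beta>2\epsilon$. From state 3, the chain avoids $\{1,2\}$ for $T$ steps with probability at least $e^{-16T/(h\tau)}$. On this event the two laws agree. Hence $2\delta\ge e^{-16T/(h\tau)}$, which gives $T\gtrsim h\tau L$. ∎

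### E.3 Entry-wise error

Return to the family of E.1. Let $q$ give mass $\sigma=s/4$ to each state of the first pair and be uniform on the rest. Write $q_\ell$ for the mass of a state in pair $\ell$. Then $1/n\le q_\ell\le3/n\le\sigma$ for $\ell\ge2$. Let $y_0$ be a state of the first pair. From now on, $\zeta$ denotes a sign vector with opposite signs within each pair, and $c_0$ is a small constant.

In each chain below, the rows of $Q$ lie in $\mathrm{span}(q,q\psi)$ for some $\psi$ with opposite values within each pair and $1/2\le|\psi|\le1$. For $v=q(a+b\psi)$, we have $\|v\|_1\ge\max\{|a|,|b|/2\}$, and so $\|v\|_\infty\le3\sigma\|v\|_1$. We will also have $\|\alpha\|_\infty\le4/n\le s$. Since $S$ and $S'$ are disjoint, $s^\star\le s$.

**The term $s\sqrt{L/(T\nu_\circ)}$.** Let $\alpha_{x_0}=3\nu_\circ$, with $\alpha$ uniform elsewhere. Give the two halves of $S\setminus\{x_0\}$ the rows $q(1+\zeta/2)$ and $q(1-\zeta/2)$. Compare
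$$Q_{x_0}=q(1\pm\gamma\zeta),\qquad\gamma=c_0\min\{1,\sqrt{L/(T\nu_\circ)}\}.$$
By (8), the divergence is at most $L/4$. The entries at $(x_0,y_0)$ differ by $2\sigma\gamma$.

**The term $\sqrt{shL/T}$.** Spread $\alpha$-mass $3/h$ uniformly over a set $S_0$ of $\lceil n/h\rceil$ states, and the remainder uniformly over $S\setminus S_0$. Let $Q_x=q(1+\psi/2)$ on $S_0$ and $Q_x=q$ elsewhere. Compare $\psi=\zeta$ with the vector obtained by multiplying $\zeta$ by $1-\gamma$ on the first pair, where
$$\gamma=c_0\min\{1,\sqrt{hL/(sT)}\}.$$
The divergence is $O(T\sigma\gamma^2/h)$, hence at most $L/4$. For $x\in S_0$, the entries at $(x,y_0)$ differ by $\sigma\gamma/2$.

**The term $s\sqrt{nh/T}$.** Let $\alpha_{x_0}=3\nu_\circ$, with $\alpha$ uniform elsewhere. Draw independent uniform signs $(u_x)_{x\in S}$ and $(\zeta_\ell)_{\ell\le m}$. The latter specify $\zeta$ on the pairs, with $\zeta(y_0)=\zeta_1$. Set
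$$Q_x=q(1+\gamma_xu_x\zeta),\qquad\gamma_{x_0}=\gamma=c_0\min\{1,\sqrt{nh/T}\},\qquad\gamma_x=4\gamma/\sqrt h\quad(x\ne x_0).$$

*Step 1: Membership in $\mathcal C_s$.* With probability $1-O(1/n)$, the average of $(u_x)_{x\ne x_0}$ lies in $[-1/2,1/2]$. On $S$, any $g\in\mathrm{col}(P)$ has the form $g(x)=a+b\gamma_xu_x$. On this event,
$$\sum_x\nu_xg(x)^2\ge\tfrac18\big(a^2+16b^2\gamma^2/h\big).$$
By Cauchy–Schwarz, $h_x\le8(1+h/16)\le h$ for all $x\in S$. Hence $P\in\mathcal C_s$.

*Step 2: Reduction to a graph.* Since $P_{x_0y_0}=\sigma(1+\gamma u_{x_0}\zeta_1)$, an error below $\sigma\gamma$ reveals $u_{x_0}\zeta_1$. Give the learner a Poisson number of independent pairs, with mean $10T$. There are at least $T$ of them with probability at least $7/8$.

Let $Y_{x\ell}$ record the two transition counts from $x$ into pair $\ell$. Given the signs, these observations are independent, and the law of $Y_{x\ell}$ depends only on $u_x\zeta_\ell$. Its two possible laws have divergence at most $\theta_xq_\ell$, where $\theta_x\asymp T\alpha_x\gamma_x^2$. In particular,
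$$\theta_{x_0}\lesssim c_0^2\,n\nu_\circ h,\qquad\theta_x\lesssim c_0^2\quad(x\ne x_0).$$

*Step 3: Information percolation.* Open each edge $(x,\ell)$ independently, with probability equal to the KL contraction coefficient of its channel. Theorem 2 of [17] states that
$$I(u_{x_0};\zeta_1\mid Y)\le\log2\cdot\mathbb P(x_0\text{ is connected to pair }1).$$
The contraction coefficient of a binary-input channel is at most the squared Hellinger distance between its two output laws [17, Appendix A]. It is therefore at most their KL divergence, and so at most $\theta_xq_\ell$. Summing over self-avoiding paths bounds the connection probability by
$$\theta_{x_0}\sigma\sum_{t\ge0}\Big(\sum_{\ell\ge2}q_\ell^2\sum_{x\ne x_0}\theta_x^2\Big)^t\lesssim c_0^2\,n\nu_\circ hs\le c_0^2.$$
Here the ratio of the geometric series is $O(c_0^4)$.

Flipping all signs leaves the law of $Y$ unchanged, so $I(u_{x_0};Y)=I(\zeta_1;Y)=0$. The chain rule then gives $I(u_{x_0}\zeta_1;Y)\le I(u_{x_0};\zeta_1\mid Y)\lesssim c_0^2$. By Pinsker's inequality, for small $c_0$, every guess of $u_{x_0}\zeta_1$ is wrong with probability at least $2/5$.

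With probability at least $2/5-1/8-O(1/n)>\delta$, we therefore have both $P\in\mathcal C_s$ and $\|\widehat P-P\|_\infty\ge\sigma\gamma$. Some fixed $P\in\mathcal C_s$ thus has error at least $\sigma\gamma$ with probability greater than $\delta$. This gives the last term. ∎
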